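# Regular inference as vertex coloring with graphs of optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large a graph must be if its colorings are to describe the deterministic finite state automata with $k$ states that are consistent with a labeled sample. For a sample with $n$ distinct prefixes, the translation of Costa Florêncio and Verwer uses about $3nk^2$ vertices.

We give a translation to $k$-coloring with $O(n\log k)$ vertices and $O(nk\log k)$ edges. As in the earlier translation, every prefix is a vertex and its color is the state that it reaches. We prove that both bounds are optimal for translations of this kind, however many colors they may use. The lower bound needs no complexity assumption.

Over a fixed alphabet, most prefixes need not be represented at all. We then obtain $O(n\log k/\log(2n/k))$ vertices, which is $O(n)$ for $n\ge k^{1+\varepsilon}$ and $o(n)$ for $k=n^{o(1)}$.

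*Keywords:* Grammar induction, automata induction, vertex coloring, size of reductions, lower bounds

## 1. Introduction

Regular inference asks for a deterministic finite state automaton (DFA) with as few states as possible that accepts one given finite set of strings and rejects another. The problem is **NP**-hard [2, 12] and hard to approximate [5, 19]. It stays hard when the sample consists of the prefixes of a single string [10]. Exact methods therefore often translate it into a problem for which good solvers exist, and the size of the translation limits the samples they can handle.

Coste and Nicolas [7] proposed vertex coloring as the target. The prefixes of the sample become vertices and the states of the DFA become colors. That two prefixes must reach different states is expressed by an edge. Determinism is harder to express, since it gives rise to *equality constraints*: if $u$ and $v$ have the same color, then so must $ua$ and $va$. Costa Florêncio and Verwer [6] were the first to build these constraints into the graph. For $n$ prefixes and $k$ states, they use $k$ gadgets of about $3k$ vertices for each prefix, and count $3k^2-2k+1$ vertices per prefix in total.

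In this paper we reduce the cost per prefix from quadratic to logarithmic in $k$, and show that this is the right order.

1. There is a translation to $k$-coloring with $O(n\log k)$ vertices and $O(nk\log k)$ edges, for every alphabet (Theorem 11). With two spare colors, $7n\lceil\log_2k\rceil+8k$ vertices suffice (Theorem 7). For $k=64$ this is $42n+512$, against $12161n$ in [6].
2. Any graph whose colorings describe exactly the permitted ways of merging prefixes needs $\Omega(n\log k)$ vertices and $\Omega(nk\log k)$ edges in the worst case (Theorem 17). This holds even when $k$ is the size of the smallest consistent DFA.
3. If the alphabet is fixed and we only require that a DFA can be read from a coloring, then $O(n\log k/\log(2n/k))$ vertices suffice (Theorem 12).

Reading the color of a vertex calls for a clique of about $k$ vertices around it, which seems to rule out anything below $nk$. The main step of our construction is to let these cliques overlap so much that each costs only $O(\log k)$ new vertices on average, while the vertices being read can still be colored independently.

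Section 2 fixes notation and reviews earlier translations. Section 3 gives the construction with spare colors, and Section 4 removes them. Section 5 treats fixed alphabets, and Section 6 gives the resulting learning algorithm. The lower bounds are in Section 7. Section 8 lists open questions.

## 2. Background and notation

### 2.1. Regular inference

A *sample* $S=(S_+,S_-)$ is a pair of disjoint finite sets of strings over an alphabet $\Sigma$, not both empty. A DFA is *consistent* with $S$ if it accepts all of $S_+$ and none of $S_-$. Transition functions are total, and $\mathrm{opt}(S)$ denotes the least number of states of a consistent DFA.

Let $Q$ be the set of prefixes of the sample strings. These are the states of the *augmented prefix tree acceptor* (APTA), a tree with root $\epsilon$ in which $u$ is the parent of $ua$. Until Section 7 we write $n=|Q|$. Thus $n\le\|S\|+1$, where $\|S\|$ is the total length of the sample. Logarithms are to base 2.

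**Definition 1** *A map $f$ with domain $Q$ is* admissible *if*

- (I) *$f(u)\ne f(v)$ for all $u\in S_+$ and $v\in S_-$;*
- (E) *$f(u)=f(v)$ implies $f(ua)=f(va)$, whenever $a\in\Sigma$ and $ua,va\in Q$.*

*A partition of $Q$ is* admissible *if the map sending each prefix to its class is admissible.*

For a consistent DFA, the map sending each prefix to the state it reaches is admissible. Conversely, an admissible partition defines a consistent *quotient* DFA. Its states are the classes, its start state is the class of $\epsilon$, and it accepts in the classes that meet $S_+$. On the letter $a$ it moves from the class of $u$ to that of $ua$, which is well defined by (E). Missing transitions are filled in arbitrarily. Hence $\mathrm{opt}(S)$ is the least number of classes of an admissible partition, and $\mathrm{opt}(S)\le n$.

### 2.2. Translating regular inference

**Definition 2** *A graph $G$ whose vertex set contains $Q$* encodes $(S,k)$ with $\kappa$ colors *if the partitions of $Q$ induced by the proper $\kappa$-colorings of $G$ are exactly the admissible partitions with at most $k$ classes. The vertices outside $Q$ are called* auxiliary.

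Such a graph is $\kappa$-colorable if and only if $\mathrm{opt}(S)\le k$. Definition 2 with $\kappa=k$ captures the guarantee of [6, Proposition 7], which is that the gadgets impose all equality constraints and nothing else. The *inequality constraints* of [6, 7] separate $u$ from $v$ when $uw\in S_+$ and $vw\in S_-$ for some $w$. They follow from (I) and (E), so they can be added to an encoding as edges without changing its colorings.

We know of no encoding smaller than that of [6]. The translation to satisfiability by Heule and Verwer [15] has comparable size, with $O(nk^2)$ clauses for the equality constraints. Later work added symmetry breaking [20] and compressed the APTA before translating it [9]. Daneshgar, Rahimi and Taati [8] study the simulation of arbitrary functions by colorings.

Standard tools give smaller graphs if states are no longer required to be colors. One can write states in binary as in [13], check the transitions in batches of $k$ with a sorting network [1] in the manner of [14], and turn the resulting circuit into a 3-coloring instance. This yields $O(n\log^2k)$ vertices. Our construction has fewer vertices than this as well.

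### 2.3. Vertex coloring

Each graph in Sections 3 to 5 contains a clique $P=D\cup\{\alpha_0,\alpha_1\}$ with $|D|=d\ge1$, called the *palette*. In those sections a *coloring* is a proper coloring $c$ with $d+2$ colors, and each color is named after the palette vertex that carries it. We call $\alpha_0$ and $\alpha_1$ the *spare* colors. To give a vertex the *list* $L\subseteq P$ is to join it to all of $P\setminus L$.

Graphs are built in steps. A step *enforces* a condition if a coloring of the graph built so far extends to the enlarged graph exactly when it satisfies that condition. All our constructions take polynomial time.

## 3. Encoding equality constraints with two spare colors

### 3.1. Sharing cliques

**Definition 3** *A* frame *of a vertex $x$ is a set $F$ of $d-1$ vertices such that $F\cup\{x,\alpha_0,\alpha_1\}$ is a clique with $d+2$ vertices. A* probe *of $x$ with list $L$ is a new vertex that has list $L$ and is joined to all of $F$.*

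In any coloring, $c(x)\in D$ and $F$ carries all other colors of $D$. So the colors available to the probe are exactly those in
$$L\cap\{c(x),\alpha_0,\alpha_1\}.$$

The next lemma provides frames cheaply. It uses the familiar fact that two cliques joined to the same complementary clique carry the same set of colors; see [6], or [17] for a recent use. Its recursive halving is similar to that found in switching networks [18].

**Lemma 4** *Let $m\ge1$ and $\ell=\max\{1,\lceil\log d\rceil\}$. One can add to the palette at most $2m\ell+4d$ vertices, and at most $d+1$ edges for each of them, so that the new vertices include $x_1,\dots,x_m$ with the following properties:*

1. *every $x_i$ has a frame;*
2. *for every $f:\{1,\dots,m\}\to D$ there is a coloring with $c(x_i)=f(i)$ for all $i$.*

**Proof.** For $0\le j<\ell$, cut $\{1,\dots,m\}$ into consecutive blocks of length $2^j$, the last possibly shorter. These are the blocks of level $j$. Level $\ell$ has the single block $\{1,\dots,m\}$, the root. Blocks of different levels count as different. Every block of level $j<\ell$ lies in a unique block of level $j+1$, its parent.

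Working down from the root, we give each block $I$ two disjoint vertex sets $A_I$ and $F_I$ such that $A_I\cup F_I\cup\{\alpha_0,\alpha_1\}$ is a clique with $d+2$ vertices. For a block of level $j<\ell$ we will have $|A_I|=2^j$. For the root, take $A_I=D$ and $F_I=\emptyset$.

Let $I$ have level $j<\ell$ and parent $J$. Since $2^{\ell-1}\le d\le2^\ell$, we have $2^j\le|A_J|\le2^{j+1}$. Add a new clique $K_I$ with $|A_J|$ vertices and join it to $F_J\cup\{\alpha_0,\alpha_1\}$. Fix any $2^j$ of its vertices as $A_I$, and put
$$F_I=F_J\cup(K_I\setminus A_I).$$
Then $A_I\cup F_I=K_I\cup F_J$, so the clique condition holds for $I$. For the block $I=\{i\}$ of level 0, let $x_i$ be the only vertex of $A_I$. The set $F_I$ is a frame of $x_i$, which proves 1.

Each vertex receives $d+1$ edges when it is created. The number of new vertices is at most
$$\sum_{j=0}^{\ell-1}\Big(\frac m{2^j}+1\Big)2^{j+1}\le 2m\ell+4d.$$

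To prove 2, color the cliques from the root down while keeping $f(I)\subseteq c(A_I)$. This holds at the root. When $K_I$ is reached, its colored neighbors are $F_J\cup\{\alpha_0,\alpha_1\}$, and these avoid $c(A_J)$. We may therefore place the colors of $c(A_J)$ on $K_I$ in any order. Since $f(I)\subseteq f(J)\subseteq c(A_J)$ and $|f(I)|\le 2^j=|A_I|$, some order puts all of $f(I)$ on $A_I$. At level 0 this gives $c(x_i)=f(i)$. □

We also need to keep the colors of two vertex sets apart. Joining the sets completely would do, but can take too many edges.

**Lemma 5** *Let $Y_0,Y_1$ be disjoint vertex sets such that every vertex of $Y_b$ is adjacent to $\alpha_{1-b}$, and let $m=|Y_0|+|Y_1|$. The condition $c(Y_0)\cap c(Y_1)=\emptyset$ can be enforced with at most $\min\{3d,m/2\}$ new vertices and $O(dm)$ new edges.*

**Proof.** If $m\le6d$, join every vertex of $Y_0$ to every vertex of $Y_1$.

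Otherwise, add for each $q\in D$ a path $t_0,w,t_1$. Give $w$ the list $\{\alpha_0,\alpha_1\}$. Give $t_b$ the list $\{q,\alpha_{1-b}\}$ and join it to all of $Y_b$. This takes $3d<m/2$ vertices and $O(dm)$ edges.

If $q$ occurs on both sets, then $t_0$ and $t_1$ must take the two spare colors, and $w$ cannot be colored. If $q$ does not occur on $Y_b$, we can color $t_b$ with $q$, $t_{1-b}$ with $\alpha_b$, and $w$ with $\alpha_{1-b}$. By hypothesis, a spare color never occurs on both sets. □

We refer to this step as *separating* $Y_0$ from $Y_1$.

### 3.2. The graph

Condition (E) can be checked one binary digit at a time. For a letter $a$ and a position $j$, no color may belong both to a prefix whose $a$-child has digit 0 in position $j$ and to a prefix whose $a$-child has digit 1 there.

**Definition 6** *Let $d=k$ and $\ell=\max\{1,\lceil\log k\rceil\}$. Assign distinct binary strings $q[1]\cdots q[\ell]$ to the colors $q\in D$. The graph $G^+(S,k)$ is obtained from the palette as follows.*

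1. *Apply Lemma 4 with $m=n$, and identify $x_1,\dots,x_n$ with the elements of $Q$.*
2. *For every $ua\in Q$ with $a\in\Sigma$, every $1\le j\le\ell$ and every $b\in\{0,1\}$, add two adjacent vertices:*
   - *a probe $y_{ua,j,b}$ of $u$ with list $D\cup\{\alpha_b\}$;*
   - *a probe $z_{ua,j,b}$ of $ua$ with list $\{q\in D:q[j]\ne b\}\cup\{\alpha_b\}$.*
3. *For every $a$ and $j$, separate $Y_{a,j,0}$ from $Y_{a,j,1}$, where $Y_{a,j,b}=\{y_{ua,j,b}:ua\in Q\}$.*
4. *Separate $S_+$ from $S_-$.*

Lemma 5 applies in step 3 because of the lists. It applies in step 4 because the vertices of $Q$ are adjacent to both spare colors.

**Theorem 7** *For $1\le k\le n$, the graph $G^+(S,k)$ encodes $(S,k)$ with $k+2$ colors. It has at most $7n\ell+8k$ vertices and $O(nk\ell)$ edges.*

**Proof.** Let $c$ be a coloring. It maps $Q$ into $D$, so it induces at most $k$ classes, and step 4 gives (I). If $c(ua)[j]=b$, then the only color available to $z_{ua,j,b}$ is $\alpha_b$, which forces $c(y_{ua,j,b})=c(u)$.

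Suppose that $c(ua)\ne c(va)$. After exchanging $u$ and $v$ if necessary, there is a $j$ with $c(ua)[j]=0$ and $c(va)[j]=1$. Then $c(u)$ occurs on $Y_{a,j,0}$ and $c(v)$ occurs on $Y_{a,j,1}$. Step 3 gives $c(u)\ne c(v)$, which proves (E).

Conversely, any admissible partition with at most $k$ classes is induced by some $f:Q\to D$. By Lemma 4, $f$ extends to the graph of step 1. Color the pair $(y_{ua,j,b},z_{ua,j,b})$ with
$$(f(u),\alpha_b)\ \text{ if } f(ua)[j]=b,\qquad(\alpha_b,f(ua))\ \text{ otherwise.}$$
In both cases the two colors are available and distinct. A color common to $Y_{a,j,0}$ and $Y_{a,j,1}$ would lie in $D$. It would give $ua,va\in Q$ with $f(u)=f(v)$ and $f(ua)[j]\ne f(va)[j]$, contrary to (E). So the coloring extends through step 3, and by (I) through step 4.

The palette and the four steps contribute at most
$$(k+2)+(2n\ell+4k)+4(n-1)\ell+(n-1)\ell+3k\le7n\ell+8k$$
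vertices. Each probe is created with $O(k)$ edges, and Lemmas 4 and 5 bound the other edges outside the palette. □

## 4. Removing the spare colors

Now let $k\ge3$ and $d=k-2$, so that there are exactly $k$ colors. The colors $\alpha_0$ and $\alpha_1$ must serve as states too. We handle them separately with a little Boolean logic.

A *bit* is a vertex adjacent to all of $D$. It has *value* $b$ if its color is $\alpha_b$. In particular, $\alpha_0$ and $\alpha_1$ are bits with constant values. The following lemma is a version of the classical reduction to 3-coloring [11].

**Lemma 8** *Any relation among the values of at most four bits can be enforced with $O(1)$ vertices and $O(k)$ edges.*

**Proof.** A new bit adjacent to a given bit is its negation. Fix $q\in D$. Given bits $g,g'$, add a triangle consisting of a bit $o$ and two vertices $p,p'$ with list $\{q,\alpha_0,\alpha_1\}$. Join $p$ to $g$ and $p'$ to $g'$. If $g$ and $g'$ agree, then $o$ can and must take their value. If they differ, $o$ can take either value.

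In a chain of such gadgets, the last output can thus have value 1 exactly when some input does. Joining that output to $\alpha_0$ enforces a clause. The relation is a conjunction of at most 16 clauses. □

To create $m$ *variables*, apply Lemma 4 and give each of the $m$ framed vertices a probe with list $P$. These probes are the variables. We write $\hat u$ for the framed vertex that belongs to the variable $u$, so that
$$c(u)\in\{c(\hat u),\alpha_0,\alpha_1\}.$$
By Lemma 4, every map from the variables to $P$ extends to a coloring. The step takes $O(m\log k+k)$ vertices, with $O(k)$ edges for each.

**Lemma 9** *Let $u$ be a variable and $B\subseteq P$. With $O(1)$ vertices and $O(k)$ edges one can add a bit, the* indicator *of $c(u)\in B$, such that every coloring extends, and in every extension the bit has value 1 exactly when $c(u)\in B$.*

**Proof.** Add a bit $g$ adjacent to two probes of $\hat u$, with lists $(D\cap B)\cup\{\alpha_1\}$ and $(D\setminus B)\cup\{\alpha_0\}$. If $c(\hat u)\in B$, the second probe must have color $\alpha_0$, so $g$ has value 1, and the first probe can take $c(\hat u)$. Symmetrically, if $c(\hat u)\notin B$, the coloring extends and $g$ has value 0.

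For $b\in\{0,1\}$, add a bit $g_b$ and a probe of $\hat u$ with list $D\cup\{\alpha_{1-b}\}$, and let these two form a triangle with $u$. The triangle must use all of $c(\hat u),\alpha_0,\alpha_1$, and the probe cannot use $\alpha_b$. So $g_b$ has value $b$ exactly when $c(u)\ne\alpha_b$. Each of the three possible colors of $u$ extends to the triangle.

The values of $g,g_0,g_1$ determine whether $c(u)\in B$. Add a fourth bit and apply Lemma 8. □

Call a family of vertex pairs $(u_i,v_i)$ *functional* under $c$ if $c(u_i)=c(u_j)$ implies $c(v_i)=c(v_j)$. A vertex may occur in several pairs.

**Lemma 10** *Let $u_1,\dots,u_m$ be variables. That the pairs $(u_i,v_i)$ are functional can be enforced*

1. *with $O(m)$ vertices and $O(mk)$ edges, if all $v_i$ are bits;*
2. *with $O(m\log k)$ vertices and $O(mk\log k)$ edges, if all $v_i$ are variables.*

**Proof.** For 1, add two bits $s_0,s_1$, and a bit $e_{i,b}$ for each $i$ and each $b\in\{0,1\}$. Use Lemmas 8 and 9 to enforce, for all $i$ and $b$:

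- (a) if $c(u_i)=\alpha_b$, then $v_i$ and $s_b$ have the same value;
- (b) $e_{i,b}$ has value $b$ exactly when $c(u_i)\in D$ and $v_i$ has value $b$.

Join $e_{i,b}$ to a new probe $y_{i,b}$ of $\hat u_i$ with list $D\cup\{\alpha_b\}$. Then separate $\{y_{i,0}:i\le m\}$ from $\{y_{i,1}:i\le m\}$. The size is as claimed.

Suppose that in a coloring of the result $c(u_i)=c(u_j)$, while $v_i$ has value 0 and $v_j$ has value 1. By (a), the common color lies in $D$, so it equals $c(\hat u_i)$ and $c(\hat u_j)$. By (b), both $y_{i,0}$ and $y_{j,1}$ must take this color. This contradicts the separation.

Conversely, suppose the pairs are functional. Then $s_0$ and $s_1$ can be chosen to satisfy (a), and (b) determines the bits $e_{i,b}$. Color $y_{i,b}$ with $c(u_i)$ if $e_{i,b}$ has value $b$, and with $\alpha_b$ otherwise. Since the pairs are functional, the two sets of probes share no color. So the coloring extends.

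For 2, assign distinct binary strings of length $\lceil\log k\rceil$ to the colors in $P$. Lemma 9 provides an indicator for each digit of each $c(v_i)$. Apply 1 once for each position. □

We can now prove the main upper bound.

**Theorem 11** *For every sample $S$ and every $3\le k\le n$, one can construct in polynomial time a graph with $O(n\log k)$ vertices and $O(nk\log k)$ edges that encodes $(S,k)$ with exactly $k$ colors. The constants do not depend on the alphabet.*

**Proof.** Create $n$ variables and identify them with $Q$. At this point every map $Q\to P$ extends to a coloring.

For each letter $a$, enforce that the pairs $(u,ua)$ with $ua\in Q$ are functional. Together these conditions are (E), and they involve $n-1$ pairs in total. Then enforce that the pairs $(u,\alpha_1)$ for $u\in S_+$ and $(u,\alpha_0)$ for $u\in S_-$ together are functional. This is (I).

So a map $Q\to P$ extends to the final graph exactly when it is admissible. The size follows from Lemmas 4 and 10. □

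## 5. Smaller graphs for fixed alphabets

A learner needs only the automaton, so it is not necessary to represent every prefix. We now cut the APTA into small pieces and tabulate the behavior of the unknown DFA on all possible pieces. Tabulation of this kind goes back to [3].

**Theorem 12** *Fix an alphabet with $\sigma\ge2$ letters. For every sample $S$ over it and every $3\le k\le n$, one can construct in polynomial time a graph with*
$$O\!\left(\frac{n\log k}{\log(2n/k)}\right)$$
*vertices that is $k$-colorable if and only if $\mathrm{opt}(S)\le k$. Every $k$-coloring yields a consistent DFA with $k$ states in polynomial time.*

**Proof.** Put $\lambda=(3\cdot2^\sigma+1)^\sigma$ and $h=\lfloor\frac12\log_\lambda(n/k)\rfloor$. If $h=0$, then $n/k$ is bounded and Theorem 11 suffices. So assume $h\ge1$. Then $\log(2n/k)=O(h)$, and $h^2\le\lambda^h$ gives
$$kh\lambda^h\le k\lambda^{2h}/h\le n/h.\tag{1}$$

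*The pieces.* Process the APTA from the leaves up. The *weight* of $u$ is 1 plus the total weight of those children of $u$ that are not anchors. Declare $u$ an *anchor* if its weight is at least $h$ or $u=\epsilon$. The *piece* of an anchor $u$ consists of the elements of $Q$ whose longest anchor prefix is $u$.

The size of a piece is the weight of its anchor, which is at most $1+\sigma(h-1)\le\sigma h$. The pieces partition $Q$, so there are at most $n/h+1$ anchors. Since non-anchors have weight less than $h$, every member of the piece of $u$ has the form $uw$ with $|w|<h$.

The *type* of an anchor $u$ is the set of these strings $w$, each marked positive, negative or neither according to the status of $uw$ in $S$. A type is determined by listing its nodes in preorder, giving for each its mark and the letters that lead to its children in the piece. So there are at most $\lambda^h$ types. There are also at most $2\sigma^h\le\lambda^h$ strings of length at most $h$.

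*The graph.* Create a variable for each anchor, and a variable $t_{q,w}$ for each $q\in P$ and $|w|\le h$. Add a bit $e_{q,w}$ for each such $q,w$, and a bit $g_{q,\tau}$ for each $q\in P$ and each type $\tau$ that occurs. Enforce the following conditions, where $q$ ranges over $P$ within each family of pairs.

1. $c(t_{q,\epsilon})=q$ for all $q$. This is done by giving $t_{q,\epsilon}$ the list $\{q\}$.
2. For each letter $a$, the pairs $(t_{q,w},t_{q,wa})$ with $|w|<h$ are functional.
3. For each $w$ with $1\le|w|\le h$, the following family is functional: the pairs $(t_{q,\epsilon},t_{q,w})$, together with the pairs $(u,uw)$ of anchors for which the parent of $uw$ lies in the piece of $u$.
4. The family of all pairs $(t_{q,w},e_{q,w})$ is functional.
5. If $g_{q,\tau}$ has value 1, then $e_{q,w}$ has value 1 for each positive $w$ of $\tau$, and value 0 for each negative $w$ of $\tau$.
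6. For each $\tau$, the pairs $(t_{q,\epsilon},g_{q,\tau})$, together with the pairs $(u,\alpha_1)$ for the anchors $u$ of type $\tau$, are functional.

There are $O(n/h+k\lambda^h)$ variables, bits and pairs. Condition 5 consists of $O(kh\lambda^h)$ relations on two bits. By (1) and Lemmas 4, 8 and 10, the graph has $O((n/h)\log k)$ vertices.

*Correctness.* Given a coloring, define a DFA on $P$ with start state $c(\epsilon)$ and transitions $\delta(q,a)=c(t_{q,a})$. Let $q$ be accepting when $e_{q,\epsilon}$ has value 1.

By 1, 2 and induction on $|w|$, we have $c(t_{q,w})=\delta(q,w)$. By 3 and induction down the tree, each anchor is colored with the state that it reaches. By 4, $e_{q,w}$ has value 1 exactly when $\delta(q,w)$ is accepting. Now let $uw$ be a sample string in the piece of an anchor $u$ of type $\tau$. By 6, $g_{c(u),\tau}$ has value 1. So by 5 the DFA classifies $uw$ correctly.

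Conversely, take a consistent DFA with state set $P$, adding unreachable states if needed. Color each anchor with the state it reaches, and $t_{q,w}$ with $\delta(q,w)$. Let $e_{q,w}$ record whether $\delta(q,w)$ accepts. Give $g_{q,\tau}$ value 1 exactly when the conclusion of 5 holds. Then all six conditions are satisfied. □

## 6. Learning algorithm

The learner of [6] can use any of these graphs. We state it for $G^+$, which needs no separate treatment of $k=1$ and $k=2$. Let COLOR be any exact coloring algorithm.

**Definition 13** *On input $S$, the algorithm* LEARN *proceeds as follows.*

1. *For $k=1,2,4,\dots$, capped at $n$, call* COLOR *on $G^+(S,k)$ with $k+2$ colors, until a call succeeds.*
2. *Find the least $k$ for which the call succeeds by binary search.*
3. *Return the quotient DFA of the partition of $Q$ induced by that coloring.*

**Corollary 14** *Let $k^*=\mathrm{opt}(S)$. The algorithm* LEARN *returns a smallest consistent DFA. It makes $O(\log(2k^*))$ calls to* COLOR*, each on a graph with $O(n\log(2k^*))$ vertices.*

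**Proof.** By Theorem 7, the call for $k$ succeeds exactly when $k\ge k^*$. So every value tried is less than $2k^*$, and the final partition is admissible with $k^*$ classes. □

Graphs with $N$ vertices can be colored optimally in time $2^NN^{O(1)}$ [4]. For $k^*\ge2$ this gives total time $2^{O(n\log k^*)}$, whereas the exponent obtained in [6] is quadratic in $k^*$. The new exponent has the same order as that of trying all maps from $Q$ to the states. Thus the improvement concerns the cost of passing through coloring, and we claim no better worst-case time for regular inference itself.

## 7. Lower bounds

Suppose two proper colorings use some set of colors on exactly the same vertices. Then we can follow one coloring on those vertices and the other elsewhere, and the result is still proper. In an encoding, this exchange must never break an equality constraint. We turn this observation into a lower bound by the fooling set method of communication complexity [16], combined with an entropy estimate.

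**Definition 15** *Let $k,g,t,m\ge1$ and $r,\sigma\ge2$ be integers with*
$$g+rt\le k-1,\qquad t\le m\le g(\sigma-1).$$
*Take an alphabet of $\sigma$ letters, two of which are $a$ and $b$. Let $U$ be a set of $m$ strings of the form $b^jx$, where $0\le j<g$ and $x$ is a letter other than $b$. The* layers *are the sets $U_i=\{ua^i:u\in U\}$ for $0\le i<r$. The* layered sample *is given by*
$$S_+=\{b^{k-1}\},\qquad S_-=\{b^j:0\le j<k-1\}\cup U_{r-1}.$$

Its APTA consists of the *spine* $\epsilon,b,\dots,b^{k-1}$ and the $r$ disjoint layers, so it has $k+rm$ states. Let $H$ denote the binary entropy function.

**Lemma 16** *The layered sample has $\mathrm{opt}(S)=k$. Every graph that encodes $(S,k)$, with any number of colors, has at least*
$$N_0=\frac{(m-t)\log t}{H(1/r)}$$
*auxiliary vertices and at least $kN_0/2$ edges.*

**Proof.** We first exhibit many admissible partitions, then apply the exchange argument, and finally count.

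*Admissible partitions.* For $i<j<k$, the suffix $b^{k-1-j}$ takes $b^j$ into $S_+$ and $b^i$ into $S_-$. Hence $\mathrm{opt}(S)\ge k$.

Order $U$. Let $\Phi$ be the set of maps $\varphi:U\to\{0,\dots,t-1\}$ that send the first $t$ strings to $0,\dots,t-1$ respectively. There are $t^{m-t}$ such maps. They induce pairwise different partitions of $U$, each with exactly $t$ classes. For $\varphi\in\Phi$, define
$$f_\varphi(b^j)=j,\qquad f_\varphi(ua^i)=g+it+\varphi(u)\quad(u\in U).$$

The values on the layers lie between $g$ and $k-2$. So only $b^{k-1}$ has value $k-1$, and (I) holds. For (E), note that transitions labeled $b$ leave only spine states, on which $f_\varphi$ is injective. Any other transition either leaves some $b^j$ with $j<g$, which is alone in its class, or leaves a layer and raises the value by $t$. So $f_\varphi$ is admissible with $k$ classes, and $\mathrm{opt}(S)=k$.

*The exchange.* Let $G$ encode $(S,k)$ with $\kappa$ colors. Then $\kappa\ge k$. After renaming colors, there is for each $\varphi$ a proper coloring $c_\varphi$ with colors $0,\dots,\kappa-1$ that agrees with $f_\varphi$ on $Q$. For $0\le i<r$, put
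$$C_i=\{g+it,\dots,g+it+t-1\},$$
and let $W_i(\varphi)$ be the set of auxiliary vertices to which $c_\varphi$ gives a color in $C_i$. We claim that $W_i(\varphi)$ determines $\varphi$.

Suppose $W_i(\varphi)=W_i(\psi)$. Under both $c_\varphi$ and $c_\psi$, the elements of $Q$ with a color in $C_i$ are those of $U_i\cup\{b^j:j\in C_i\}$. So the two colorings use $C_i$ on the same vertex set $X$. Let $c$ agree with $c_\psi$ on $X$ and with $c_\varphi$ elsewhere. It is proper inside $X$ and outside $X$, and an edge leaving $X$ has exactly one end colored from $C_i$. Thus $c$ is a proper $\kappa$-coloring, and its restriction to $Q$ is admissible.

This coloring partitions layer $i$ according to $\psi$ and every other layer according to $\varphi$. Apply (E) between layer $i$ and a neighboring layer, which exists because $r\ge2$. It follows that one of the two partitions of $U$ refines the other. Both have $t$ classes, so they are equal and $\varphi=\psi$.

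*Counting vertices.* Choose $\varphi\in\Phi$ uniformly at random. For an auxiliary vertex $v$, let $p_{v,i}$ be the probability that $v\in W_i(\varphi)$. By the claim, $W_i(\varphi)$ has entropy $(m-t)\log t$. Subadditivity of entropy gives
$$(m-t)\log t\le\sum_vH(p_{v,i})\qquad(0\le i<r).$$
The sets $C_i$ are disjoint, so $\sum_ip_{v,i}\le1$. Since $H$ is concave, and increasing on $[0,1/2]$, we get $\frac1r\sum_iH(p_{v,i})\le H(1/r)$. Averaging the displayed inequality over $i$ shows that there are at least $N_0$ auxiliary vertices.

*Counting edges.* An auxiliary vertex of degree less than $\kappa$ can always be colored last, so deleting it leaves an encoding of $(S,k)$. Repeat this as long as possible. The remaining graph still has at least $N_0$ auxiliary vertices, each of degree at least $\kappa\ge k$. □

**Theorem 17** *Let $k\ge9$ and $n\ge2k$. There is a sample $S$ with at most $n$ prefixes and $\mathrm{opt}(S)=k$ such that every encoding of $(S,k)$, with any number of colors, has at least $\frac1{64}n\log k$ auxiliary vertices and at least $\frac1{128}nk\log k$ edges. The alphabet has $O(n/k)$ letters, and is binary when $n=2k$.*

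**Proof.** In Definition 15 take
$$r=2,\quad g=\lfloor k/2\rfloor,\quad t=\lfloor(k-1)/4\rfloor,\quad m=\lfloor(n-k)/2\rfloor,\quad\sigma=1+\lceil m/g\rceil.$$
Then $g+2t<k$, $m\le g(\sigma-1)$ and $k+2m\le n$. Moreover,
$$m-t\ge\frac n2-\frac{3k}4-\frac14\ge\frac n8-\frac14\ge\frac n{16}.$$
Since $t\ge2$, we have $k\le4t+4\le t^4$, and so $\log t\ge\frac14\log k$. Apply Lemma 16 with $H(1/2)=1$. □

Theorems 11 and 17 together determine the size of encodings.

**Corollary 18** *Let $k\ge9$ and $n\ge2k$. In the worst case over samples with between $k$ and $n$ prefixes, the least number of vertices of an encoding of $(S,k)$ is $\Theta(n\log k)$, and the least number of edges is $\Theta(nk\log k)$. A single encoding with $k$ colors attains both bounds.*

When $k$ and $n/k$ both tend to infinity, the same parameters give $(\frac12-o(1))n\log k$ vertices, while Theorem 7 uses $(7+o(1))n\log k$.

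The order is also optimal in terms of the total length $\|S\|$, the measure used in [6]. Take $g=1$, $r=2$, $t=\lfloor(k-2)/2\rfloor$, $m\ge k^2$ and $\sigma=m+1$. Then $\|S\|\le3m$, and Lemma 16 gives $\Omega(\|S\|\log k)$ vertices.

With more layers we obtain a bound for a prescribed alphabet.

**Theorem 19** *There are constants $\gamma>0$ and $k_0$ with the following property. For all $\sigma\ge2$, $k\ge k_0$ and $2k\le n\le\sigma k^{3/2}$, some sample $S$ over $\sigma$ letters has at most $n$ prefixes, has $\mathrm{opt}(S)=k$, and requires at least*
$$\frac{\gamma\,n\log k}{\log\big(2+n/(\sigma k)\big)}$$
*auxiliary vertices in every encoding of $(S,k)$.*

**Proof.** Let $k$ be large. Put $g=\lfloor k/2\rfloor$ and $M=g(\sigma-1)\ge\sigma k/6$, and take
$$r=\max\{2,\lceil(n-k)/M\rceil\},\quad m=\lfloor(n-k)/r\rfloor,\quad t=\lfloor k/(8r)\rfloor.$$
Then $m\le M$, $g+rt\le5k/8\le k-1$ and $k+rm\le n$. Also
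$$r\le2+6n/(\sigma k)\le8\sqrt k,$$
so $t\ge k^{1/4}$.

If $r=2$, then $(n-k)/r\ge k/2$. Otherwise $(n-k)/r\ge M/2\ge g/2$. In both cases $m\ge\lfloor k/4\rfloor\ge2t$. Hence
$$r(m-t)\ge rm/2\ge(n-k)/4\ge n/8.$$
Since $H(1/r)\le\log(er)/r$, Lemma 16 gives at least $n\log k/(32\log(er))$ auxiliary vertices. Finally, $\log(er)=O(\log(2+n/(\sigma k)))$. □

## 8. Conclusions

Regular inference with $n$ prefixes and $k$ states can be expressed as a $k$-coloring problem on $O(n\log k)$ vertices and $O(nk\log k)$ edges. Both bounds are optimal in the worst case when colors represent the states of all prefixes. Two questions remain open.

*Encodings over a fixed alphabet.* For two letters, Theorems 11 and 19 match when $2k\le n=O(k)$. They are within a factor $O(\log\log k)$ when $2k\le n\le k(\log k)^{O(1)}$. For larger samples we do not know the optimal size. Theorem 12 does not settle this, because its graphs omit most prefixes and so are not encodings in the sense of Definition 2.

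*Arbitrary reductions.* Our lower bounds do not apply to reductions that preserve only the answer. Over a fixed alphabet, Theorem 12 gives such a reduction with $O(n)$ vertices when $n\ge k^{1+\varepsilon}$ for a fixed $\varepsilon>0$. Achieving this for all $k$ would, by [4], solve regular inference over that alphabet in time $2^{O(n)}$.
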